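# Limits of Predicting Stability for Aloha Networks with Multiple Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract**—For slotted Aloha networks with multiple capture receivers, Yang and Dai recently proposed to certify transmission probabilities as stabilizing by solving fixed-point equations for the probabilities of successful transmission. The equations treat the queues as independent. This raises the question of how large the resulting error can be, and how much of it a better analysis could remove.

This paper answers both questions to first order in the worst case, for $K$ transmitters with given transmission probabilities, independent Bernoulli arrivals and Rayleigh fading. Call the largest stable scaling of the input rates the load margin. An $O(K^2)$ greedy algorithm encloses the load margin in an interval whose endpoints have ratio $K$. The fixed-point equations never overestimate it by more than a factor of $K$, but for infinitely many $K$ they overestimate it by a factor of $K-O(\sqrt K\log K)$. Moreover, for every fixed $\varepsilon\in(0,1/2)$, enclosing it within ratio $K-K^{1/2+\varepsilon}$ is PSPACE-hard. Both lower bounds use links on a line, with transmission probability 1 and a common, very small SINR threshold. Their input rates and distances span an exponentially wide range.

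**Index Terms**—Aloha, stability, fixed-point analysis, capture, hardness of approximation.

## I. Introduction

In slotted Aloha, a transmitter with a nonempty queue sends its head-of-line packet with a fixed probability. It causes interference only while it has packets, so the queues are coupled. An operator who has chosen the transmission probabilities needs to know how much traffic the network can carry before some queue grows without bound.

For networks with multiple capture receivers, Yang and Dai [1] address this question with fixed-point equations. The transmission probabilities at which the equations leave every queue unsaturated form their *all-unsaturated region*, and they conclude that any point of this region stabilizes the network. Their simulations agree. The derivation, however, multiplies the activity probabilities of different transmitters as if they were independent [1, Eq. (7)]. We study the worst-case accuracy of this prediction, and of every efficient method that might replace it.

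### A. Stability Conditions for Aloha Networks

The stability region of two transmitters is known for the collision channel [2], [3] and for multipacket reception [4]. For more transmitters, Szpankowski [5] gave a recursive criterion, which was extended to general coupled queues in [6]. It involves stationary probabilities of subsystems, for which no general formula is known. Inner and outer bounds were developed in [3], [7], and Kompalli and Mazumdar [8] obtained a sufficient condition for the collision channel that is linear in the input rates.

The closest rigorous study of the independence approximation is by Bordenave, McDonald and Proutiere [9]. They proved it asymptotically exact on a single collision channel with finitely many user classes and transmission probabilities of order $1/K$. Their result does not cover multiple receivers, where interference can be strong, local and one-directional.

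### B. Complexity of Stability Analysis

Gamarnik [10], and Gamarnik and Katz [11], proved that stability is undecidable for certain queueing systems with priority scheduling. Papadimitriou and Tsitsiklis [12] proved the intractability of optimal control of queueing networks. These reductions compute by routing and scheduling jobs.

An Aloha network has neither mechanism. Packets never move between queues, and additional packets in one queue can only delay the others. We know of no published hardness-of-approximation result for its stability.

### C. Our Contributions

Let $\tau^*$ be the load margin for given transmission probabilities under independent Bernoulli arrivals, and let $\hat\tau$ be its fixed-point prediction.

1. Both $\tau^*$ and $\hat\tau$ lie in $[\bar\tau/K,\bar\tau]$, where $\bar\tau$ is computed greedily (Theorem 1).
2. For infinitely many $K$, there are networks with $\hat\tau/\tau^*\ge K-3\sqrt K\log_2K$ (Theorem 3). A point of the all-unsaturated region can thus remain unstable after every input rate has been divided by almost $K$.
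3. Enclosing $\tau^*$ within ratio $K-K^{1/2+\varepsilon}$ is PSPACE-hard when the parameters are given in binary (Theorem 4).

The third statement is the main result. Unless P = PSPACE, no polynomial-time method improves the factor $K$ even to $0.99K$.

Theorem 1 is elementary. It combines Loynes' construction [13], a linear condition in the spirit of [8], and the ordering of Matula and Beck [14]. The reduction starts from quantified Boolean formulas [15], and its use of latches to evaluate quantifiers is familiar from constraint logic [16]. The new ingredients are an evaluator driven only by random arrivals and interference, and an arrangement of queues that turns its output into a gap of $(1-o(1))K$.

Section II gives the model and Section III the greedy estimate. Section IV constructs the networks, Section V derives the lower bounds, and Section VI concludes. Throughout, a set is identified with its indicator vector.

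## II. System Model

We use the channel and receiver model of [1]. Transmitter $i\in\mathcal K=\{1,\dots,K\}$ sends to Receiver $i^*$. With unit noise power, the mean received SNR of Transmitter $j$ at Receiver $l$ is $\rho_{j,l}=P_jd_{j,l}^{-\alpha}$, where $P_j$ is the power and $d_{j,l}$ the distance. Rayleigh fading is independent across slots and transmitter-receiver pairs. A packet of Transmitter $i$ is decoded if its SINR is at least $\theta_{i^*}$.

A transmitter is *busy* if its queue is nonempty, and *idle* otherwise. A busy transmitter transmits with probability $q_i\in(0,1]$. The arrivals $A_i(t)$ are independent Bernoulli variables with means $\lambda_i\in(0,1)$. For $\boldsymbol y\in[0,1]^K$, let

$$
s_i(\boldsymbol y)=q_i\,e^{-\theta_{i^*}/\rho_{i,i^*}}\prod_{j\ne i}\Big(1-\frac{x_{j,i}}{1+x_{j,i}}\,q_jy_j\Big),\qquad x_{j,i}=\frac{\theta_{i^*}\rho_{j,i^*}}{\rho_{i,i^*}}. \tag{1}
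$$

Let $J_i(t,\mathcal S)$ indicate that Transmitter $i$ would deliver a packet in slot $t$ if the busy set were $\mathcal S\cup\{i\}$. It is determined by the transmission decisions and fading of that slot, and is nonincreasing in $\mathcal S$. By the Rayleigh success formula [1, Eq. (6)], its mean is $s_i(\mathcal S)$. With $\mathcal Y(t)$ the busy set, the queue lengths satisfy

$$
Q_i(t+1)=\big(Q_i(t)-J_i(t,\mathcal Y(t))\big)^++A_i(t). \tag{2}
$$

### A. Network Stability

The Markov chain (2) is irreducible and aperiodic. The network is *stable* if the queue lengths have a proper limiting distribution or, equivalently, if the chain is positive recurrent. For given $\boldsymbol q$, the *load margin* is

$$
\tau^*=\sup\{\tau:\ \tau\boldsymbol\lambda\in(0,1)^K\text{ and the network is stable with input rates }\tau\boldsymbol\lambda\}.
$$

The recursion (2) is monotone in the queue lengths and the arrivals, so lowering the input rates preserves stability.

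### B. Fixed-Point Prediction

With $p_i=s_i(\boldsymbol y)/q_i$, the equations [1, Eq. (9)] become

$$
y_i=\min\{1,\ \lambda_i/s_i(\boldsymbol y)\},\qquad i\in\mathcal K, \tag{3}
$$

where $y_i$ is the predicted busy probability. They may have several solutions. We take the cautious reading that a network *passes the fixed-point test* if every solution has $y_i<1$ for all $i$. Let $\hat\tau$ be the supremum of the $\tau$ for which it passes with input rates $\tau\boldsymbol\lambda$.

**Remark 1.** The test can already fail with three transmitters. Consider the limiting case $s_1=10^{-3}$, $s_2=1-y_1$, $s_3=1-y_2$ of (1), with $\boldsymbol\lambda=(1/2000,\,1/20,\,4/5)$. The only solution of (3) is $(1/2,\,1/10,\,8/9)$.

In the actual network, the state "1 busy, 2 idle" is entered only through an arrival at an idle Transmitter 1, which has probability $1/4000$ per slot. It is left with probability at least $1/20$ per slot, so its stationary probability is at most $1/200$. Transmitter 2 is therefore busy with probability at least $0.495$, and Transmitter 3 has throughput at most $0.505<4/5$. A fast queue copies the busy periods of a slow interferer, whereas (3) averages over them.

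## III. Estimating the Load Margin Within a Factor of $K$

Define

$$
\bar\tau=\min_{\varnothing\ne\mathcal S\subseteq\mathcal K}\ \max_{i\in\mathcal S}\ \frac{s_i(\mathcal S)}{\lambda_i}. \tag{4}
$$

**Algorithm 1** (Calculation of $\bar\tau$).

1. Set $\mathcal S\leftarrow\mathcal K$.
2. While $\mathcal S\neq\varnothing$, find $i\in\mathcal S$ that maximizes $s_i(\mathcal S)/\lambda_i$, record this ratio, and remove $i$ from $\mathcal S$.
3. Output the smallest recorded ratio.

**Theorem 1.** *For every network,*

$$
\bar\tau/K\le\tau^*\le\bar\tau\qquad\text{and}\qquad\bar\tau/K\le\hat\tau\le\bar\tau .
$$

*Algorithm 1 computes $\bar\tau$ with $K$ exponentials and $O(K^2)$ arithmetic operations.*

The proof is in Appendix A. In particular, a network that passes the fixed-point test is stable once its input rates are divided by any number larger than $K$.

## IV. Networks of Heavy Links and Switches

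From now on, $\boldsymbol q=\boldsymbol 1$, each transmitter has its own receiver, and the pair is called a *link*. The path-loss exponent $\alpha$ is any fixed positive integer.

The construction takes an integer $g=2^h$ and a quantified Boolean formula

$$
\Psi=\mathsf Q_1z_1\cdots\mathsf Q_nz_n\ \psi(z_1,\dots,z_n),
$$

with $\psi$ in conjunctive normal form. For $z\in\{0,1\}^k$, let $\Psi(z)$ be the statement obtained by fixing the first $k$ variables to $z$. We allow the *trivial formula*, which has no variables or clauses and is true.

The network contains about $g^2$ heavy links, each of which would be almost fully loaded on its own. If $\Psi$ is false, they are served in parallel. If $\Psi$ is true, small subnetworks called switches force them to take turns.

### A. Heavy Links

The heavy links form $N=(2h+1)g$ groups $\mathcal G_1,\dots,\mathcal G_N$. For $i=1,\dots,h$, *phase* $i$ consists of the next $g$ groups, each with $g2^{-i}$ links. The last $(h+1)g$ groups have one link each. The first $i$ phases thus contain $g^2(1-2^{-i})$ links, and there are $g^2+hg$ heavy links in total.

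For $1\le j<N$, Switch $j$ has an output link $R_j$, which jams all of $\mathcal G_{j+1}$ while it is busy. The symbol $R_0$ stands for a link that is never busy, and it is omitted from the network.

### B. Switches

A *gate* is a link with designated input links. A set $\mathcal S$ *blocks* an OR gate if it contains at least one of its inputs. It blocks an AND gate if it contains both of its two inputs. A blocked gate will almost never deliver a packet, so it becomes busy at its next arrival. An unblocked gate will empty very quickly.

Switch $j$ has its own $2n$ *literal links* $\ell_{k,\sigma}$, for $1\le k\le n$ and $\sigma\in\{0,1\}$. They have no inputs, and $\ell_{k,\sigma}$ stands for the literal "$z_k=\sigma$". The switch also has the following *named gates*:

$$
\begin{aligned}
E_0&=R_{j-1}\vee\textstyle\bigvee_{u\in\mathcal G_j}u, &
E_k&=E_{k-1}\wedge(\ell_{k,0}\vee\ell_{k,1}),\\
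U_n&=E_n\wedge\psi(\ell), &
V_{k,\sigma}&=E_{k-1}\wedge\big(V_{k,\sigma}\vee(\ell_{k,\sigma}\wedge U_k)\big),\\
U_{k-1}&=V_{k,0}\vee V_{k,1}\ \text{ if }\mathsf Q_k=\exists,\quad &
U_{k-1}&=V_{k,0}\wedge V_{k,1}\ \text{ if }\mathsf Q_k=\forall.
\end{aligned} \tag{5}
$$

Here $\psi(\ell)$ is $\psi$ with every literal replaced by its link. The output is $R_j=U_0$. For the trivial formula, $U_0$ is $E_0$ itself.

Each right-hand side is built as a tree of gates whose root is the named gate. For $E_0$, the tree is a single OR gate. A *wire* runs from each input to its gate, and from $R_j$ to each link of $\mathcal G_{j+1}$. Every wire that neither starts nor ends at a heavy link is then subdivided once by a *repeater*, which is an OR gate with one input. No gate is its own input, and each $V_{k,\sigma}$ lies on a cycle of four gates: itself, an OR gate and two repeaters.

If $m$ bounds the number of links in a switch, then $m$ is linear in the size of $\Psi$, and

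$$
g^2\le K\le g^2+hg+(2h+1)gm. \tag{6}
$$

Literal links will be busy rarely, and those of level $k+1$ will be much faster than those of level $k$. While the first $k$ variables hold their values, both values of the next one are tried many times, but almost never together. The *latch* $V_{k,\sigma}$ remembers a successful trial for as long as $E_{k-1}$ stays busy.

### C. Input Rates and Topology

Set

$$
M=2^{K^2},\quad r=M^{-2n-2},\quad \xi=r^{n+2},\quad \gamma=\xi^5,\quad \mu=\gamma r^{n+1}.
$$

For $0\le k\le n$, let $\beta_k=\mu(M^2/r)^k$ and $\nu_{k+1}=M^2\beta_k$. All these numbers are powers of two with exponents $O(K^4)$, and

$$
\nu_k=r\beta_k\ \ (1\le k\le n),\qquad \nu_{n+1}=\gamma,\qquad \xi\gamma=r\mu. \tag{7}
$$

The input rate is $(1-1/g)\mu$ for a heavy link, $\nu_k$ for $\ell_{k,\sigma}$, and $\gamma$ for a gate. This defines $\boldsymbol\lambda$, whose entries are all at most $\gamma$.

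**Lemma 1.** *For all sufficiently large $g$, there are rational locations on a line, powers and a common SINR threshold, computable in time polynomial in $K$, such that the following hold for every $\mathcal S$.*

- *(S1) If $i\in\mathcal G_j$, then $(1-\xi)\mu\le s_i(\mathcal S)\le\mu$ when $R_{j-1}\notin\mathcal S$, and $s_i(\mathcal S)\le\xi\mu$ when $R_{j-1}\in\mathcal S$.*
- *(S2) If $i=\ell_{k,\sigma}$, then $\beta_k/2\le s_i(\mathcal S)\le\beta_k$.*
- *(S3) If $i$ is a gate, then $s_i(\mathcal S)\le\xi\gamma$ when $\mathcal S$ blocks $i$, and $s_i(\mathcal S)\ge\gamma/\xi$ otherwise.*

The proof is in Appendix B. Denote the resulting network by $\mathcal N(\Psi,g)$.

## V. Limits of Stability Prediction

**Theorem 2.** *There is $g_0$, depending only on $\alpha$, such that the following hold for every $\Psi$ and every power of two $g\ge g_0$.*

*(a) If $\Psi$ is true, then $\mathcal N(\Psi,g)$ is unstable with input rates $\boldsymbol\lambda/(g^2-g)$.*

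*(b) If $\Psi$ is false, then $\mathcal N(\Psi,g)$ is stable with input rates $\boldsymbol\lambda$.*

The two parts are proved in Appendices C and D.

### A. The Fixed-Point Test

The trivial formula gives an unconditional lower bound on the error of (3).

**Theorem 3.** *For infinitely many $K$, there is a network of $K$ links on a line, with $\boldsymbol q=\boldsymbol 1$ and a common SINR threshold, for which every solution of (3) is all-unsaturated and attracting, and yet*

$$
\tau^*\le\frac1{K-3\sqrt K\log_2K}.
$$

The proof is in Appendix E. The safety factor $K$ of Theorem 1 is therefore asymptotically the smallest that makes the test valid for all networks.

**Remark 2.** The failure concerns the choice of $\boldsymbol q$ within the all-unsaturated region. Any $\boldsymbol q$ with $\lambda_i<s_i(\mathcal K)$ for all $i$ does stabilize the network, by comparison with the saturated system [3]. Appendix E shows that such a $\boldsymbol q$ exists for these networks.

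### B. Arbitrary Polynomial-Time Methods

In the problem $\mathrm{GAP}(F)$, the input lists rational mean received SNRs, thresholds, transmission probabilities and input rates in binary. It is promised that either $\tau^*\ge1$ or $\tau^*\le1/F$, and the task is to decide which. Any method that encloses $\tau^*$ in an interval with endpoint ratio less than $F$ solves this problem.

**Theorem 4.** *$\mathrm{GAP}(K+1)$ is solvable in polynomial time. For every fixed $\varepsilon\in(0,1/2)$, $\mathrm{GAP}(K-K^{1/2+\varepsilon})$ is PSPACE-hard, even for links on a line with $\boldsymbol q=\boldsymbol 1$ and a common SINR threshold.*

The proof is in Appendix F.

The reduction also limits methods that verify a supplied certificate, such as a Lyapunov function. Suppose every network with $\tau^*\ge K-K^{1/2+\varepsilon}$ had a proof of stability of polynomial length, checkable in polynomial time. Applied to the networks of Appendix F with input rates $\boldsymbol\lambda/(g^2-g)$, such proofs would certify every false formula, giving NP = PSPACE.

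**Remark 3.** The small threshold is needed only for the geometric realization. If the mean received SNRs are free inputs, as in the algorithms of [1], then scaling $\theta$ and every $\rho_{i,i^*}$ by a common factor leaves (1) unchanged in our networks. In that input model, the bounds of Theorems 3 and 4 hold with a threshold of 0 dB.

## VI. Conclusion

For Aloha networks with multiple capture receivers, Bernoulli arrivals and given transmission probabilities, the load margin can be enclosed efficiently within ratio $K$. The fixed-point equations can be optimistic by almost this factor, and no polynomial-time analysis has an asymptotically better guarantee unless P = PSPACE.

These are worst-case results. They rely on widely separated time scales and do not conflict with the simulations in [1]. They show that a substantially better guarantee needs further assumptions on the network. Equal powers and polynomially bounded parameters are natural candidates, which we have not treated. We also leave open the range between $K-K^{1/2+\varepsilon}$ and $K$, and whether the gap problem belongs to PSPACE.

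## Appendix A: Proof of Theorem 1

We first record Loynes' construction [13] in a form that also applies to unstable networks.

**Lemma 2.** *For any input rates, (2) has a stationary solution with values in $\{0,1,\dots,\infty\}^K$, in which $\boldsymbol Q(t)$ depends only on the slots before $t$, and*

$$
\mathbb E\big[\mathbb 1\{i\in\mathcal Y\}\,s_i(\mathcal Y)\big]\le\lambda_i,\qquad i\in\mathcal K. \tag{8}
$$

*If each queue is empty with positive probability, the network is stable. If the network is stable, this solution is finite and (8) is an equality.*

*Proof.* Let $\boldsymbol Q^{(u)}$ start empty at time $-u$. By monotonicity, $\boldsymbol Q^{(u)}(t)$ increases with $u$ to a stationary limit $\boldsymbol Q(t)$. The busy sets at time $t$ are eventually constant in $u$, so the limit satisfies (2).

The variable $Q_i^{(u)}(1)$ has the law of $Q_i^{(u+1)}(0)\ge Q_i^{(u)}(0)$. Hence the expected number of departures from $Q_i^{(u)}$ in slot 0 is at most $\lambda_i$. Letting $u\to\infty$ gives (8).

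The event $\{Q_i=\infty\}$ is shift invariant, so it has probability 0 or 1. The network is stable exactly when all these probabilities are 0. Finally, a finite stationary process $W\ge0$ with bounded increments satisfies

$$
\mathbb E[W(1)-W(0)]=0, \tag{9}
$$

by dominated convergence applied to the increments of $\min\{W,c\}$ as $c\to\infty$. Taking $W=Q_i$ gives equality in (8). ∎

*Lower bounds.* Let $\tau<\bar\tau/K$. Singletons in (4) show that $\tau\lambda_i<1$. Any random set $\mathcal Y$ that satisfies (8) with rates $\tau\boldsymbol\lambda$ obeys

$$
\bar\tau\Pr\{\mathcal Y\ne\varnothing\}\le\mathbb E\sum_{i\in\mathcal Y}\frac{s_i(\mathcal Y)}{\lambda_i}\le K\tau<\bar\tau .
$$

Thus $\mathcal Y$ is empty with positive probability, and Lemma 2 gives stability.

Given a solution $\boldsymbol y$ of (3) with rates $\tau\boldsymbol\lambda$, let $\mathcal Y$ contain each $i$ independently with probability $y_i$. By multilinearity of (1), the left side of (8) is $y_is_i(\boldsymbol y)\le\tau\lambda_i$. The same argument gives $\prod_i(1-y_i)>0$.

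*Upper bounds.* Let $\tau>\bar\tau$, and choose a nonempty $\mathcal S$ with $s_i(\mathcal S)<\tau\lambda_i$ for all $i\in\mathcal S$. While all of $\mathcal S$ is busy, the increments of $Q_i$, $i\in\mathcal S$, are at least $A_i(t)-J_i(t,\mathcal S)$. These are i.i.d. over time with positive mean. From a large enough initial state, therefore, no queue of $\mathcal S$ ever empties with positive probability, and the chain is transient.

The map in (3) preserves the face $\{y_i=1\text{ for all }i\in\mathcal S\}$. By Brouwer's theorem it has a fixed point there, so the test also fails.

*The algorithm.* Every recorded ratio is at least $\bar\tau$. Let $\mathcal S^*$ attain (4), and let $i$ be its first member to be removed. The current set then contains $\mathcal S^*$, so the recorded ratio is at most $s_i(\mathcal S^*)/\lambda_i\le\bar\tau$. Each removal needs one division per remaining product (1). ∎

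## Appendix B: Proof of Lemma 1

Join Transmitter $j$ to Receiver $i$ for each wire from $j$ to $i$. After subdivision, exactly one end of every wire is a repeater or a heavy link. Such links have at most one incoming and one outgoing wire. This bipartite graph is therefore a disjoint union of at most $2K$ stars, counting isolated vertices. No wire joins a link to itself, so the two ends of a link lie in different stars.

Place the centers of the stars at $3,6,9,\dots$. Each leaf will lie less than $1/2$ to the right of its center. Then $2\le d_{j,j}\le7K$, and different stars are more than 1 apart.

Let $\bar s_i$ be $\mu$ for a heavy link, $\beta_k$ for $\ell_{k,\sigma}$, and $1/4$ for a gate. Choose rational $c_i$ with $(1-\xi/2)\bar s_i\le e^{-c_i}\le\bar s_i$, so that $1\le c_i=O(K^4)$. Set $\theta=\xi^2$ and $P_i=\theta d_{i,i}^{\alpha}/c_i$. Then

$$
s_i(\mathcal S)=e^{-c_i}\prod_{j\in\mathcal S\setminus\{i\}}\frac1{1+x_{j,i}},\qquad x_{j,i}=\frac{c_i}{c_j}\,d_{j,j}^{\alpha}\cdot\theta d_{j,i}^{-\alpha}.
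$$

The factor $(c_i/c_j)d_{j,j}^\alpha$ lies in $[1/\Lambda,\Lambda]$, where $\Lambda=(7K)^\alpha\max_ic_i$ is polynomial in $K$.

For a wire from $j$ to $i$, let $\kappa=3$ if $i$ is an AND gate and $\kappa=6$ otherwise. Choose the distances along wires to be distinct rationals with $\theta d_{j,i}^{-\alpha}\in[\Lambda\xi^{-\kappa},2\Lambda\xi^{-\kappa}]$. They are less than $1/2$, and

$$
\xi^{-\kappa}\le x_{j,i}\le2\Lambda^2\xi^{-\kappa}.
$$

If there is no wire from $j$ to $i\ne j$, then Transmitter $j$ and Receiver $i$ lie in different stars, so $x_{j,i}\le\Lambda\xi^2\le\xi/(2K)$. Together, these pairs multiply $s_i$ by at least $1-\xi/2$. This proves (S1) and (S2).

A blocked gate has $s_i\le\xi^6=\xi\gamma$. An unblocked gate has at most one input in $\mathcal S$, and then $\kappa=3$. For large $K$, it therefore has

$$
s_i\ge\frac{1-\xi}{4(1+2\Lambda^2\xi^{-3})}\ge\xi^4=\gamma/\xi.
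$$

All the choices can be made with polynomially many bits in polynomial time. ∎

## Appendix C: Proof of Theorem 2(a)

In Appendices C and D, $K$ is large and we use the stationary process of Lemma 2. A quantity is *negligible* if it is at most $K^{cK}/M$ for an absolute constant $c$. Since $\boldsymbol q=\boldsymbol 1$ and the receivers are distinct, the variables $J_i(t,\cdot)$ of different links are independent.

Call a set *settled* if it blocks every gate that it contains. Induction down the trees of (5) gives the following property.

> (P) If a settled set blocks a named gate, then the right-hand side of that gate in (5) is true when exactly the members of the set are read as true.

For input rates at most $\boldsymbol\lambda$, (8) and (S3) show that a given gate is busy and unblocked with probability at most $\xi$. Hence

$$
\Pr\{\mathcal Y\text{ is not settled}\}\le K\xi. \tag{10}
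$$

Now let $\Psi$ be true, and let the input rates be $\tau_0\boldsymbol\lambda$, where $\tau_0=1/(g^2-g)\ge1/K$. Each heavy link has input rate $\mu/g^2$.

**Lemma 3.** *Let $\eta$ be the probability that, for some $j<N$, a link of $\mathcal G_1\cup\dots\cup\mathcal G_j$ is busy while $R_j$ is idle. Then $\eta$ is negligible.*

*Proof.* **Step 1: held links.** A *leak* is a departure from a gate that is blocked by the current busy set. A *flush* is an interval that splits into $K$ consecutive parts, in each of which every gate has an arrival. The closure $\mathrm{cl}(\mathcal X)$ is obtained from $\mathcal X$ by repeatedly adding all gates that the current set blocks. This takes at most $K$ rounds.

A link is *held by* $\mathcal C$ at time $t$ if it belongs to some $\mathcal X\subseteq\mathcal Y(t)$ in which every member of $\mathcal X\setminus\mathcal C$ is a gate blocked by $\mathcal X$. A union of such sets is again such a set.

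Suppose that $\mathcal C$ stays busy and there are no leaks. Then held links remain held. Also, if $\mathcal X$ is held at the start of a flush, then $\mathrm{cl}(\mathcal X)$ is held at its end, because each part of the flush carries out one round.

**Step 2: good intervals.** Fix Switch $j$, and let $w_k=2M/\nu_{k+1}$ for $0\le k\le n$. An interval of length $w_n$ is *$n$-good* if it is a flush. An interval of length $w_{k-1}$ is *$(k-1)$-good* if its last $w_n$ slots form a flush and the following hold for both values of $\sigma$.

- The link $\ell_{k,\sigma}$ has an arrival in the first half of the interval.
- Its first such arrival is followed by a $k$-good interval and then by a flush of length $w_n$.
- During those $w_k+w_n$ slots, $J_{\ell_{k,\sigma}}(t,\varnothing)=0$.

These slots precede the last flush, since $w_k+2w_n\le w_{k-1}/2$.

Let $e_k$ be the probability that a given interval of length $w_k$ is not $k$-good. Using $(1-p)^t\le1/(pt)$ and $\lfloor w_n/K\rfloor\ge M/(K\gamma)$, we get $e_n\le K^4/M$. The slots following a first arrival are again i.i.d., and $(w_k+w_n)\beta_k\le4/M$. Thus

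$$
e_{k-1}\le e_n+2\Big(\frac KM+e_k+e_n+\frac4M\Big)\le2e_k+\frac{4K^4}M ,
$$

and so $e_0\le5\cdot2^nK^4/M$.

**Step 3: evaluation.** Fix $u\in\mathcal G_j\cup\{R_{j-1}\}$. For $z\in\{0,1\}^k$, put $\mathcal C_z=\{u,\ell_{1,z_1},\dots,\ell_{k,z_k}\}$. We prove the following by downward induction on $k$.

> If $\Psi(z)$ is true and $\mathcal C_z$ stays busy during a $k$-good interval without leaks, then $U_k$ is held by $\mathcal C_z$ at the end of the interval.

For $k=n$, this holds because $U_n\in\mathrm{cl}(\mathcal C_z)$.

Next let $z\in\{0,1\}^{k-1}$, and take any $\sigma$ for which $\Psi(z\sigma)$ is true. After the first arrival at $\ell_{k,\sigma}$, the set $\mathcal C_{z\sigma}$ stays busy for a $k$-good interval and a flush. By induction, it holds $U_k$ when that flush starts.

The closure of $\mathcal C_{z\sigma}\cup\{U_k\}$ contains $\mathrm{cl}(\mathcal C_z)$, hence $E_{k-1}$, and hence the cycle through $V_{k,\sigma}$. All these links are busy when the flush ends. The union of the cycle and $\mathrm{cl}(\mathcal C_z)$ blocks each of its members outside $\mathcal C_z$. From then on, $V_{k,\sigma}$ is therefore held by $\mathcal C_z$ alone.

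Since $\Psi(z)$ is true, this happens for some $\sigma$ if $\mathsf Q_k=\exists$, and for both if $\mathsf Q_k=\forall$. The last flush then makes $U_{k-1}$ held by $\mathcal C_z$.

**Step 4: the chain of switches.** Split the $Nw_0$ slots before time 0 into $N$ intervals of length $w_0=2/(M\mu)$. Outside an event of probability at most

$$
N^2e_0+KNw_0(\mu+\xi\gamma),
$$

every interval is 0-good for every switch, no heavy link has an arrival, and there is no leak. This probability is negligible by (7).

Outside that event, a link of $\mathcal G_i$ that is busy at time 0 has been busy throughout. By Step 3, $R_i$ is busy from the end of the first interval onward. Then $R_{i+1}$ is busy from the end of the second, and so on. Every $R_j$ with $j\ge i$ is thus busy at time 0. ∎

Suppose now that the network is stable. For a set of heavy links, let $W$, $A$ and $D$ be its total queue length, arrivals and departures in one slot. By independence, both $\mathbb E(A-1)^+$ and $\Pr\{D\ge2\}$ are at most $K^2\mu^2$.

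**Lemma 4.** *The expected number of nonempty groups in phase $i$ is at most $2^i-1$ plus a negligible term.*

*Proof.* Take all the links of the first $i$ phases, so that $\mathbb EA=(1-2^{-i})\mu$. For an integer $c\ge0$, the increment of $(W-c)^+$ is at most

$$
A\,\mathbb 1\{W\ge c\}+(A-1)^+-\mathbb 1\{W\ge c+1,\ D\ge1\}.
$$

By (P), a settled set that contains $R_j$ meets $\mathcal G_1\cup\dots\cup\mathcal G_j$. If $\mathcal Y$ is settled and $W\ge1$, the first nonempty group is therefore not jammed, and $D\ge1$ with conditional probability at least $(1-\xi)\mu$. Equations (9) and (10) give

$$
\Pr\{W\ge c+1\}\le(1-2^{-i})\Pr\{W\ge c\}+\zeta,\qquad\zeta=(K+1)\xi+K^2\mu .
$$

Hence $\Pr\{W\ge c\}\le(1-2^{-i})^c+c\zeta$. The number of nonempty groups in phase $i$ is at most $\min\{W,g\}$, whose mean is at most $2^i-1+g^2\zeta$. ∎

Let $\pi_j$ be the probability that $\mathcal G_j$ is the first nonempty group. By Lemma 3, $\mathcal G_j$ is nonempty with $R_{j-1}$ idle with probability at most $\pi_j+\eta$. For a group with one link, equality in (8) and (S1) give

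$$
1/g^2\le\pi_j+\eta+\xi. \tag{11}
$$

For a general group, stationarity equates the probabilities of becoming nonempty and of becoming empty. The latter requires either $W=D=1$ or $D\ge2$. Therefore

$$
\frac{|\mathcal G_j|}{g^2}\Pr\{\mathcal G_j\text{ is empty}\}\le\pi_j+\eta+\xi+2K^2\mu. \tag{12}
$$

Sum (12) over the groups in the $h$ phases and (11) over the remaining groups. By Lemma 4, up to a negligible error,

$$
g^2\sum_j\pi_j\ \ge\ g^2+hg-\sum_{i=1}^hg2^{-i}(2^i-1)=g^2+g-1 .
$$

This contradicts $\sum_j\pi_j\le1$. ∎

## Appendix D: Proof of Theorem 2(b)

Let $\Psi$ be false and let the input rates be $\boldsymbol\lambda$. Put $\delta_j=\Pr\{R_j\in\mathcal Y\}$, so that $\delta_0=0$. We show that every $\delta_j$ is negligible.

We use a standard fact about a single queue $Z(t+1)=(Z(t)-J(t))^++A(t)$ with independent Bernoulli inputs and load $\varrho=\mathbb EA/\mathbb EJ<1$. Started empty, it increases stochastically to its stationary law, which satisfies $\Pr\{Z\ge c\}\le\varrho^c$.

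Each literal link is dominated by the queue served by $J_i(t,\mathcal K)$. These queues are independent and have loads at most $2r$. Hence

$$
\Pr\{k\text{ given literal links are all busy}\}\le(2r)^k. \tag{13}
$$

Fix Switch $j$. A *clash* is a set of its literal links of the form

$$
\{\ell_{1,z_1},\dots,\ell_{k-1,z_{k-1}},\ell_{k,0},\ell_{k,1}\}.
$$

Suppose that a settled set $\mathcal X$ contains $E_k$ and no clash. By (P), it contains exactly one literal link at each level up to $k$, which defines values $z_1,\dots,z_k$.

Call a settled set $\mathcal X$ *sound* if it contains no clash and $\Psi(z_1,\dots,z_{k-1},\sigma)$ is true whenever $V_{k,\sigma}\in\mathcal X$. This is well defined, because $V_{k,\sigma}\in\mathcal X$ implies $E_{k-1}\in\mathcal X$. A settled subset of a sound set is sound. By (P), a sound set satisfies

$$
U_k\in\mathcal X\ \Longrightarrow\ E_k\in\mathcal X\text{ and }\Psi(z_1,\dots,z_k)\text{ is true}. \tag{14}
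$$

Unions of settled sets are settled, so every set $\mathcal X$ has a largest settled subset $\mathcal X^\circ$, which is monotone in $\mathcal X$. Let $B(t)$ be the event that $\mathcal Y(t)^\circ$ is not sound. Since $\Psi$ is false, (10) and (14) give

$$
\delta_j\le\Pr\{B(0)\}+K\xi. \tag{15}
$$

**Lemma 5.** $\Pr\{B(1)\setminus B(0)\}\le(2K^2+n4^n)\,\mu/M^2$.

*Proof.* We claim that this event requires one of the following in slot 0:

1. two or more arrivals in the network;
2. an arrival while $\mathcal Y(0)$ is not settled;
3. an arrival at one member of a clash whose other members are busy.

Suppose that none of these occurs and that $B(0)$ fails. If there is no arrival at an idle link, then $\mathcal Y(1)\subseteq\mathcal Y(0)$ and $B(1)$ fails. Otherwise $\mathcal Y(0)$ is settled and sound, and there is a single arrival, at an idle link $v$. Let $\mathcal X=\mathcal Y(0)\cup\{v\}$. It contains $\mathcal Y(1)$ and no clash, and it suffices to show that $\mathcal X^\circ$ is sound.

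If $v$ is a gate not blocked by $\mathcal Y(0)$, then $\mathcal X^\circ=\mathcal Y(0)$. Otherwise $\mathcal X$ is settled, and the values $z_1,\dots,z_{k-1}$ attached to any latch already in $\mathcal Y(0)$ are unchanged.

It remains to consider $v=V_{k,\sigma}$. The settled set $\mathcal Y(0)$ blocks this latch without containing it. By (P), it contains $\ell_{k,\sigma}$ and $U_k$. By (14), $\Psi(z_1,\dots,z_{k-1},\sigma)$ is true. This proves the claim.

By (7) and (10), the first two cases have total probability at most

$$
K^2\gamma^2+K^2\gamma\xi\le2K^2r\mu\le2K^2\mu/M^2.
$$

There are $\sum_{k=1}^n(k+1)2^{k-1}=n2^n$ choices of a clash and one of its members. By (13), each contributes at most $\nu_k(2r)^k=r\mu(2M^2)^k\le2^n\mu/M^2$ to the third case. ∎

Errors are thus created rarely. We next show that they are erased much more often, because $\mathcal G_j$ empties. For $i\in\mathcal G_j$, (8) and (S1) give

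$$
\Pr\{Q_i>0\}\le1-1/g+2\xi+\delta_{j-1}. \tag{16}
$$

Let $Z_i$ start empty at time 0, with arrivals $A_i(t)$ and service $J_i(t,\varnothing)$. Then $Z_i\le Q_i$. The queues $Z_i$, $i\in\mathcal G_j$, are independent of each other and of $B(0)$, and their loads are at most $1-1/(2g)$.

Put $H=M/\mu$, and let $I$ be the event that $Z_i(H)=0$ for all $i\in\mathcal G_j$. Then $\Pr\{I\}\ge(2g)^{-|\mathcal G_j|}$. Since $\Pr\{Z_i(t)>0\}$ increases with $t$,

$$
2g\ge\mathbb EZ_i(H)\ge H\mu\big(1-1/g-\Pr\{Z_i(H)>0\}\big).
$$

Together with (16) and $Z_i\le Q_i$, this gives $\Pr\{Q_i(H)>0,\ Z_i(H)=0\}\le\delta_{j-1}+3g/M$. Hence

$$
\Pr\{I,\ \mathcal G_j\text{ is nonempty at time }H\}\le|\mathcal G_j|\,(\delta_{j-1}+3g/M). \tag{17}
$$

If $\mathcal G_j$ is empty and $R_{j-1}$ is idle, then $\mathcal Y^\circ$ contains no $E_k$ and no latch of the switch. It can then be unsound only through a clash, which has probability at most $4nr^2$ by (13). Moreover, stationarity gives

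$$
\Pr\{B(0)\setminus B(H)\}=\Pr\{B(H)\setminus B(0)\}\le H\Pr\{B(1)\setminus B(0)\}.
$$

Combining these facts with Lemma 5 and (17),

$$
\begin{aligned}
\Pr\{I\}\Pr\{B(0)\}&\le\Pr\{B(0)\setminus B(H)\}+\Pr\{I\cap B(H)\}\\
&\le\frac{2K^2+n4^n}M+|\mathcal G_j|\Big(\delta_{j-1}+\frac{3g}M\Big)+\delta_{j-1}+4nr^2 .
\end{aligned}
$$

By (15) and $|\mathcal G_j|+1\le2^{|\mathcal G_j|}$, there is a negligible $\zeta'$, independent of $j$, such that

$$
\delta_j\le(4g)^{|\mathcal G_j|}(\delta_{j-1}+\zeta').
$$

The group sizes sum to at most $K$, so $\delta_j\le N(4g)^K\zeta'$ for all $j$. This is negligible.

It remains to check that every link is idle with positive probability. For heavy links this follows from (16), and for literal links from (13).

For the gates of Switch $j$, consider the event that $\mathcal Y$ is settled and that $\mathcal G_j$, $R_{j-1}$ and all literal links of the switch are idle. By (10), (13) and (17), its probability is at least $(2g)^{-g}$ minus a negligible term, which is positive. On this event, (P) shows that all named gates of the switch are idle. Its other gates lie in trees whose leaves are all idle, so they are idle too. Lemma 2 now gives stability. ∎

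## Appendix E: Proof of Theorem 3

Take $\mathcal N(\Psi,g)$ for the trivial formula. Switch $j$ consists of $R_j$ and, for $j>1$, one repeater. By (6) with $m=2$, for large $g$,

$$
g^2-g\ge K-(5h+3)g\ge K-3\sqrt K\log_2K.
$$

Theorem 2(a) gives the stated bound on $\tau^*$.

Let $\tau_1=1+1/(4g)$, and let $\boldsymbol y$ solve (3) with rates $\tau\boldsymbol\lambda$, where $\tau\le\tau_1$. By multilinearity, $s_i(\boldsymbol y)=\mathbb Es_i(\mathcal Y)$ for a set $\mathcal Y$ that contains each link $u$ independently with probability $y_u$. We show by induction that $y_{R_j}\le\sqrt\xi$, starting from $y_{R_0}=0$.

Suppose this holds for $j-1$. By (S1),

$$
y_i\le\frac{\tau_1(1-1/g)}{(1-\xi)(1-\sqrt\xi)}\le1-\frac1{2g},\qquad i\in\mathcal G_j .
$$

By (S3), the repeater of Switch $j$ has busy probability at most $2\xi$. Thus $\mathcal Y$ leaves $R_j$ unblocked with probability at least $(2g)^{-g}/2$. Applying (S3) again gives $y_{R_j}\le4\xi(2g)^g\le\sqrt\xi$. Every solution is therefore all-unsaturated.

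Now let $\boldsymbol y$ be a solution for $\tau=1$. Iterating the monotone map (3) with rates $\tau_1\boldsymbol\lambda$ from $\boldsymbol y$ gives a solution $\boldsymbol y'\ge\boldsymbol y$. In logarithmic coordinates, the all-unsaturated map has components $\ln\lambda_i-\ln s_i(e^{\boldsymbol u})$, which are convex and nondecreasing.

Let $\mathbf D\ge0$ be its Jacobian at $\ln\boldsymbol y$, and let $\boldsymbol v=\ln\boldsymbol y'-\ln\boldsymbol y$. Convexity gives $\boldsymbol v\ge(\ln\tau_1)\boldsymbol 1+\mathbf D\boldsymbol v$. Thus $\boldsymbol v>0$ and $\mathbf D\boldsymbol v<\boldsymbol v$, so $\mathbf D$ has spectral radius less than 1. This is the attraction criterion of [1], and it is invariant under the change of coordinates.

Finally, with transmission probabilities $\boldsymbol q=\boldsymbol y'$, the saturated service rates equal $\tau_1\boldsymbol\lambda>\boldsymbol\lambda$, as claimed in Remark 2. ∎

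## Appendix F: Proof of Theorem 4

By Theorem 1, $\tau^*\ge1$ implies $\bar\tau\ge1$, while $\tau^*\le1/(K+1)$ implies $\bar\tau\le K/(K+1)$. Run Algorithm 1 on the logarithms of the ratios, each computed to within $1/(10K)$. By the argument of Appendix A, the output is within $1/(10K)$ of $\ln\bar\tau$. This separates the two cases in polynomial time.

For hardness, we use the theorem that deciding the truth of a prenex quantified Boolean formula, with $\psi$ in conjunctive normal form, is PSPACE-complete [15]. Given $\Psi$, choose the smallest $g=2^h\ge g_0$ with $g^\varepsilon\ge\max\{m,5h\}$. Then $K$ is polynomial in the size of $\Psi$, and Lemma 1 constructs $\mathcal N(\Psi,g)$ in polynomial time, with rational mean received SNRs. By (6),

$$
K-(g^2-g)\le5hgm\le g^{1+2\varepsilon}\le K^{1/2+\varepsilon}.
$$

By Theorem 2, $\tau^*\ge1$ if $\Psi$ is false, and $\tau^*\le1/(K-K^{1/2+\varepsilon})$ if $\Psi$ is true. ∎
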